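\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\CNOT}{\mathsf{CNOT}}
\newcommand{\gS}{\mathsf{S}}
\newcommand{\gH}{\mathsf{H}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\tr}{tr}

\title{Constant-depth targeted Clifford gates\\ at rate $1-o(1)$ and polynomial distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

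\begin{document}
\maketitle

\begin{abstract}
Krishna and Z\'emor proved that a binary linear code with constant-depth gadgets for targeted $\CNOT$ gates cannot have both constant rate and growing distance.
Their motivation was to find limits on the volume of fault-tolerant quantum circuits.
We show that the tradeoff does not hold for quantum codes, nor for classical codes in which a message may have several encodings.
We construct explicit binary coset codes and CSS codes of length $n$, rate $1-o(1)$ and distance $n^{\Omega(1)}$ on which the $\CNOT$ between any two encoded bits or qubits takes at most $12$ layers of physical $\CNOT$ gates.
On the CSS codes, every one- or two-qubit logical Clifford gate has a constant-depth unitary circuit.
The gadgets use no ancillas or measurements.
They assume unrestricted connectivity and perform one logical gate at a time, and we do not claim that the codes are LDPC.
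\end{abstract}

\section{Introduction}

A code used inside a fault-tolerant circuit should store data compactly, protect it from errors, and let us act quickly on any chosen part of it.
The repetition code in von Neumann's scheme \cite{vN} meets the last two demands, but its rate is $1/d$ at distance $d$.
Krishna and Z\'emor \cite{KZ} showed that a loss of this kind is unavoidable for classical linear codes.
If every encoded bit of an $[n,k,d]$ code is the control of some encoded $\CNOT$ gate of constant depth $\ell$, then
\begin{equation}\label{eq:KZ}
  k=O\big(n/d^{1/q}\big), \qquad q=O(2^{\ell}).
\end{equation}
In particular, constant rate forces bounded distance.
They present this as evidence that high-rate codes, and quantum codes above all, may be unable to give fault tolerance at constant volume overhead.

\textbf{Main question:}
Does any version of \eqref{eq:KZ} hold for quantum codes?
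A logical basis state of a CSS code is a superposition over a whole coset of words, whereas \eqref{eq:KZ} assumes one word per message.
So the question already arises for classical codes that represent each message by a coset.

\textbf{Our main result: no loss of rate is necessary.}
We construct coset codes and CSS codes with polynomial distance and rate tending to $1$ on which the $\CNOT$ gate between \emph{every} pair of encoded bits or qubits has constant depth.
For such codes, the factor $d^{1/q}$ in \eqref{eq:KZ} cannot even be replaced by a fixed loss of rate.
The CSS codes also have constant-depth targeted Hadamard and phase gates.

\subsection{Technical Overview}

\subsubsection{Our Model}

Circuits consist of layers of one- and two-bit (or qubit) gates with disjoint supports, and any two wires may interact.
The depth is the number of layers, and the volume is the depth times the number of wires.

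A \emph{coset code} is a subspace $C\subseteq\F_2^n$ with a surjective linear map $C\to\F_2^k$.
The preimages of a message $x$ are its \emph{encodings}.
We write $C_0$ for the space of encodings of $0$.
The \emph{distance} $d$ is the least weight of a word in $C\setminus C_0$, so the message survives any $d-1$ erasures.
The codes of \cite{KZ} are those with $C_0=0$.

A \emph{gadget} for a map $G:\F_2^k\to\F_2^k$ is a circuit on the $n$ bits that takes every encoding of $x$ to some encoding of $G(x)$.
On a quantum code, a gadget is a unitary circuit on the $n$ qubits that preserves the code space and acts on it as the required logical gate, up to a global phase.
In both cases the code and its logical basis are fixed once and for all.
In particular, no gate is performed by relabelling.

\subsubsection{Our Main Result}

\begin{theorem}\label{thm:classical}
For every sufficiently large $k$ there is an explicit binary coset code that encodes at least $k$ bits, has length $(1+o(1))k$, and has distance at least $k^{1/24-o(1)}$, with the following property.
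For all distinct encoded bits $i,j$, the gate $\CNOT_{i,j}$ has a gadget made of at most $12$ layers of $\CNOT$ gates.
\end{theorem}

\begin{theorem}\label{thm:quantum}
For every sufficiently large $k$ there is an explicit CSS code that encodes at least $k$ qubits, has length $(1+o(1))k$, and has distance at least $k^{1/48-o(1)}$, with the following properties.
\begin{enumerate}
\item For all distinct logical qubits $i,j$, the gate $\CNOT_{i,j}$ has a gadget made of at most $12$ layers of $\CNOT$ gates.
\item Every Clifford gate on any one or two logical qubits has a Clifford gadget whose depth is bounded by an absolute constant.
\end{enumerate}
\end{theorem}

We make three remarks on these statements.
\begin{enumerate}
\item The fault-tolerance model of \cite{KZ} simulates circuits with one $\CNOT$ gate per time step.
Each gadget is followed by a round of ideal error correction, whose cost is not counted.
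An erasure spreads to at most $2^{12}$ positions in one of our gadgets.
So if coset codes are admitted in that model, circuits of width $k$ can be simulated with volume overhead at most $12+o(1)$ against $k^{1/24-o(1)}$ adversarial erasures per step.

\item There is no conflict with \eqref{eq:KZ}.
Its proof observes that the input and output of a gadget differ by $x_i$ times a fixed codeword, so that each of $d$ output bits gives a local decoding of $x_i$.
In a coset code the difference is only \emph{some} encoding of $x_i\e_j$, and its individual bits need not determine $x_i$.

\item The exponents have not been optimized.
We do not address linear distance, low-weight checks, the cost of error correction, or layers of many logical gates.
\end{enumerate}

\textbf{Proof idea:}
It suffices to turn any encoding of $x$ into an encoding of $x_i\e_j$ by copying bits, with no bit copied more than three times.
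We keep $x$ in the clear, together with a linear hash tree and about $\log d$ registers.
Register $g$ of the output is written from register $g-1$ of the input.
It holds a transcript of the tree paths visited by the last $g$ operations, with the oldest entry repeated $2^{g-1}$ times.
If a sparse codeword has a nonzero message, then every entry of the transcript is nonzero.
The oldest entry in the last register then has weight at least $d$.

The code is linear and fixed, so it seems to need separate space for each possible sequence of addresses.
There are $d^{\Theta(\log d)}$ such sequences.
The main step is to hash them to polynomials so that appending an address merely permutes coordinates, while a sparse transcript cannot vanish through collisions.
This brings the registers down to polynomial size, but it requires $2^r$ copies of some message bits, with $r=o(\sqrt{\log d})$.
We obtain those copies from a ladder of parity checks in which each rung is written from the one below.
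Finally, the CSS code is built from an algebra of triangular matrices that contains all our copying maps.

\subsection{Related work}

The bound \eqref{eq:KZ} rests on the Katz--Trevisan bound for locally decodable codes \cite{KT}.
In the other direction, Romashchenko \cite{Rom} used locally decodable codes to compute on encoded data.
With constantly many queries, that route is subject to the same loss of rate.

We use several known ideas.
Coset coding goes back to Wyner \cite{Wyner} and hash trees to Merkle \cite{Merkle}.
Lemma~\ref{lem:isolate} is a form of the expansion theorem for multiplicity codes of Kalev and Ta-Shma \cite{KTS}, and the proof we include is their argument.
Indexing data by low-degree monomials is familiar from Reed--Muller local decoding and private information retrieval (PIR) \cite{Yek}.
Each rung of our ladder is a simple PIR code \cite{FVY}.

\textbf{Quantum setting:}
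Guyot and Jaques \cite{GJ} rule out targeted $\CNOT$ gates on high-rate CSS codes for restricted circuits, such as single-qubit Clifford gates or qubit permutations.
Chakraborty and Gottesman \cite{CG} prove limits on transversal and fold-transversal implementations of the logical Clifford group.
Phantom codes \cite{Koh} perform all $\CNOT$ gates by permutations, but they need exponential length \cite{MM}.
These restrictions do not cover general circuits of constant depth.

The closest construction we know is that of Holmes \cite{Holmes}, who obtains constant-depth targeted Clifford generators on codes with $k=\Theta(\sqrt n)$ and $d\approx n^{0.28}$ by tiling and concatenating a small code.
Tansuwannont, Chan and Takagi \cite{TCT} obtain targeted Clifford gates on high-rate quantum Reed--Muller codes, with depth polynomial in $n$.
He, Vaikuntanathan, Wills and Zhang \cite{HVWZ} give asymptotically good codes with targeted \emph{diagonal} gates of constant depth.
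Lavasani, Zhu and Barkeshli \cite{LZB} describe constant-depth Dehn twists on hyperbolic codes, which have constant rate and logarithmic distance.
To our knowledge, Theorem~\ref{thm:quantum} is the first to combine constant rate, growing distance and constant-depth unitary $\CNOT$ gates between all pairs of logical qubits.

\section{Background \& Notation}

\subsection{Basic Definitions}

We write $|v|$ for the Hamming weight, $\e_j$ for a standard basis vector, and $\log$ for $\log_2$.
All our coset codes are \emph{systematic}: the message of a word is its restriction to $k$ designated \emph{message coordinates}.
The other coordinates are \emph{auxiliary}.

For binary spaces $\cB_0\subset\cB$, the CSS code of the pair is spanned by the uniform superpositions over the cosets of $\cB_0$ in $\cB$.
Its distance is the least weight in $(\cB\setminus\cB_0)\cup(\cB_0^\perp\setminus\cB^\perp)$.

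If a binary matrix $A$ has row and column weights at most $3$, then $(v,v')\mapsto(v,v'+Av)$ is a $\CNOT$ circuit of depth at most $3$.
This is K\H{o}nig's theorem on edge colourings of bipartite graphs.

\subsection{Addressing Schemes}

A \emph{copy map} is a linear map $\F_2^n\to\F_2^n$ each of whose outputs is either identically $0$ or a copy of one fixed input.
The \emph{fan-out} of an input is the number of outputs that copy it.

\begin{definition}\label{def:scheme}
An \emph{addressing scheme} for a systematic coset code $C$ is a family of copy maps $A_{ij}$, for all $i,j\in[k]$ including $i=j$, such that:
\begin{enumerate}
\item $A_{ij}C\subseteq C$.
\item For every $v\in\F_2^n$, the message coordinates of $A_{ij}v$ form the vector $v_i\e_j$.
\item Each coordinate has an integer \emph{level}, which is $0$ for message coordinates and positive for auxiliary ones.
In every $A_{ij}$, an auxiliary output copies only an input of smaller level.
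\end{enumerate}
\end{definition}

The third condition is needed only for the quantum construction.

\subsection{Isolating Polynomials}

Let $\kappa$ be a large integer; asymptotic notation in the construction refers to $\kappa\to\infty$.
Set
\[
 \nu=\kappa^8,\qquad d=2^{\kappa(\nu-1)},\qquad N=4\nu+2,\qquad \Delta=2^\kappa(\nu+1)N .
\]
Fix a prime $p$ with $4\Delta<p\le 8\Delta$, and let $K=p^{\nu+1}$.
Since $\log p=\kappa+O(\log\kappa)$, we have
\[
 p\le 2^{2\kappa},\qquad \log d=(1+o(1))\kappa^9,\qquad d\le K=d^{1+o(1)} .
\]
Let $\cP_s$ be the space of polynomials in $\F_p[t]$ of degree less than $s$.
For $a\in\F_p$, put $E_a=(t-a)^\nu$.

\begin{lemma}[after \cite{KTS}]\label{lem:isolate}
Let $S\subseteq\cP_N$ with $0<|S|<d$.
There is $f\in S$ such that, for all but at most $\Delta$ values $a\in\F_p$, no other element of $S$ is congruent to $f$ modulo $E_a$.
\end{lemma}

The proof is in Section~\ref{sec:isolate}.
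We need two consequences.

\begin{corollary}\label{cor:hash}
There is a linear map $\Gamma:(\F_2^K)^K\to\F_2^K$ with columns of weight $p$ such that $\Gamma y\ne0$ whenever $0<|y|<d$.
\end{corollary}
\begin{proof}
Index the $K^2$ columns by $\cP_{2\nu+2}$ and the $K$ rows by $\F_p\times\cP_\nu$.
Column $f$ has its ones in the rows $(a,\,f\bmod E_a)$.
By Lemma~\ref{lem:isolate}, some row meets the support of $y$ exactly once.
\end{proof}

Call a polynomial over $\F_p$ in $t,Z_1,Z_2,\dots$ \emph{short} if it is multilinear in the $Z_c$ and has weighted degree less than $N$, where $t$ has weight $1$ and each $Z_c$ has weight $\nu$.
Substituting some $E_a$ for a variable $Z_c$ preserves shortness.
For $\ba=(a_c)_c$, we write $\tau(\ba)\in\cP_N$ for the result of substituting $E_{a_c}$ for every $Z_c$ in a short polynomial $\tau$.

\begin{corollary}\label{cor:push}
Let $|J|\le3$.
Let $F$ be a function from the short polynomials in $t$ and $(Z_c)_{c\in J}$ to $\F_2^K$ whose support is nonempty and has fewer than $d$ elements.
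Then there are $\ba\in\F_p^J$ and $f\in\cP_N$ with $\sum_{\tau:\,\tau(\ba)=f}F(\tau)\ne0$.
\end{corollary}
\begin{proof}
We induct on $|J|$, the case $J=\emptyset$ being trivial.
Pick $c\in J$ and write $\tau=\tau_0+Z_c\tau_1$, with $\tau_0,\tau_1$ free of $Z_c$.
As a polynomial in the other variables $Z$, $\tau_0$ has at most four coefficients, each in $\cP_N$.

Apply Lemma~\ref{lem:isolate} to the set of first coefficients that occur in the support of $F$, and keep only those $\tau$ whose first coefficient is the isolated one.
Repeat on the remaining set for each further coefficient, and let $\tau^*$ be an element that is kept to the end.
Since $4\Delta<p$, some $a$ is exceptional in none of these applications.
For this $a$ and every $\tau$ in the support, $\tau_0\equiv\tau_0^*\pmod{E_a}$ implies $\tau_0=\tau_0^*$, one coefficient at a time.

Consequently $\tau_0+E_a\tau_1=\tau_0^*+E_a\tau_1^*$ implies $\tau=\tau^*$.
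Summing $F$ over the fibres of the substitution $Z_c\mapsto E_a$ therefore gives a nonzero function with support smaller than $d$.
The induction hypothesis applies to it.
\end{proof}

\section{Main result}

In Sections~\ref{sec:tree}--\ref{sec:base} we build a high-rate code with an addressing scheme in which only the message coordinates have large fan-out.
Section~\ref{sec:ladder} reduces the fan-out to $3$, and Section~\ref{sec:quantum} passes to quantum codes.

\subsection{Walks in a Hash Tree}\label{sec:tree}

Split a message $x\in\F_2^{K^{24}}$ into blocks of $K$ bits.
Use the blocks as labels for the leaves of the complete $K$-ary tree of height $23$.
Label each inner node by $\Gamma y$, where $y\in(\F_2^K)^K$ lists the labels of its children.
The label $\rho(x)\in\F_2^K$ of the root is linear in $x$.

We define $4K$ \emph{steps}.
A step $m$ is a pair of linear maps $I_m,O_m:(\F_2^K)^K\to\F_2^K$.
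We say that the \emph{witness} $y=(y_1,\dots,y_K)$ takes the value $I_my$ to the value $O_my$.
\begin{itemize}
\item For each $c\in[K]$, there is a \emph{down step} with $I_my=\Gamma y$ and $O_my=y_c$.
\item For each $c\in[K]$, there are three steps with $I_my=y_1$ and $O_my=\Lambda y_1$.
Here $\Lambda$ is one of the maps
\[
 \textit{pick: } s\mapsto s_c\e_1,\qquad
 \textit{put: } s\mapsto s_1\e_c,\qquad
 \textit{up: } s\mapsto\Gamma(0,\dots,s,\dots,0),
\]
with $s$ in position $c$ in the last map.
\end{itemize}
Every step satisfies
\begin{equation}\label{eq:sound}
 |y|<d\ \text{ and }\ O_my\ne0\quad\Longrightarrow\quad I_my\ne0 .
\end{equation}
For down steps this is Corollary~\ref{cor:hash}, and for the others it is immediate.

\begin{claim}\label{claim:walk}
For all $i,j$ there is a sequence of $48$ steps, depending only on $i$ and $j$, which for every $x$ takes $\rho(x)$ to $\rho(x_i\e_j)$ with witnesses of the following form.
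\begin{enumerate}
\item The first $24$ witnesses consist of zeros and of labels of fixed nodes in the tree of $x$.
An inner label is used at most once, and a leaf label at most twice.
\item Each of the last $24$ witnesses is $x_i$ times a fixed vector of weight at most $p^{22}$.
\end{enumerate}
\end{claim}
\begin{proof}
Take $23$ down steps to the leaf that contains $i$.
The witness each time is the list of labels of the children of the current node.
For all later steps, use the witness $(s,0,\dots,0)$, where $s$ is the current value.
A pick step gives $x_i\e_1$.
A put step then gives the label of the leaf that contains $j$ in the tree of $x_i\e_j$.
Finally, $23$ up steps give the root of that tree.
Each up step multiplies the weight by at most $p$.
\end{proof}

\subsection{Certificates of Polynomial Size}

A certificate records a sequence of witnesses.
It does not have separate space for every sequence of steps.
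Instead, each witness is filed under its own step and a hash of all the later steps, for many choices of hash function.

Let $G=1+\log d$ and $T=48G$.
Let $\sigma=O(\kappa^3)$ be the least integer with $\binom{\sigma}{3}\ge T$.
Fix distinct triples $J_1,\dots,J_T\subseteq[\sigma]$, and write $Z^{J_u}=\prod_{c\in J_u}Z_c$.
As $4K\le p^{\nu+2}$, we may identify the steps $m$ with distinct elements of $\cP_{\nu+2}$.
Then each $mZ^{J_u}$ is short.

Let $W_u$ be the space of short polynomials in $t$ and $(Z_c)_{c\in J_u}$ in which $Z^{J_u}$ has coefficient $0$.
Its dimension is
\[
 N+3(N-\nu)+3(N-2\nu)=19\nu+14,
\]
so $|W_u|\le K^{19}$.
A \emph{layer} with index $u$ is an array
\[
 Y_u[\lambda,m,\tau]\in(\F_2^K)^K,\qquad \lambda\in\F_p^{[\sigma]\setminus J_u},\quad m\text{ a step},\quad\tau\in W_u .
\]
It has at most $4p^\sigma K^{22}$ bits.
For $\ba\in\F_p^\sigma$ and $f\in\cP_N$, let $\lambda$ be the restriction of $\ba$ to $[\sigma]\setminus J_u$, and define
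\begin{align*}
 \In_u(\ba,f)&=\sum_{m,\tau:\ (\tau+mZ^{J_u})(\ba)=f} I_m\,Y_u[\lambda,m,\tau],\\
 \Out_u(\ba,f)&=\sum_{m,\tau:\ \tau(\ba)=f} O_m\,Y_u[\lambda,m,\tau].
\end{align*}

\begin{definition}
For $1\le L\le T$, a \emph{certificate of length $L$} for $s\in\F_2^K$ is a list of layers $Y_1,\dots,Y_L$ such that, for all $\ba$ and $f$,
\[
 \Out_u(\ba,f)=\In_{u+1}(\ba,f)\quad(1\le u<L),\qquad
 \Out_L(\ba,f)=s\cdot\mathbf 1[f=0].
\]
The empty list is a certificate of length $0$ for every $s$.
\end{definition}

These conditions are linear in $(s,Y_1,\dots,Y_L)$.
We first show that a certificate can be extended by copying bits.

\begin{lemma}\label{lem:extend}
Let $Y_1,\dots,Y_L$ be a certificate for $s$, with $0\le L<T$, and suppose $I_my=s$.
Let $Y'_{L+1}[\lambda,m,0]=y$ for every $\lambda$, and let the other entries of $Y'_{L+1}$ be zero.
Then there are coordinate permutations $Y_u\mapsto Y'_u$ for $u\le L$, depending only on $u$, $L$ and $m$, such that $Y'_1,\dots,Y'_{L+1}$ is a certificate for $O_my$.
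\end{lemma}
\begin{proof}
Put $\theta=mZ^{J_{L+1}}$.
The new layer satisfies
\[
 \In'_{L+1}(\ba,f)=s\cdot\mathbf 1[f=\theta(\ba)],\qquad
 \Out'_{L+1}(\ba,f)=O_my\cdot\mathbf 1[f=0].
\]
For $u\le L$ and $\lambda\in\F_p^{[\sigma]\setminus J_u}$, obtain $\theta_{u,\lambda}$ from $\theta$ by substituting $E_{\lambda_c}$ for each $Z_c$ with $c\notin J_u$.
Since $J_{L+1}\ne J_u$, at most two of the variables $Z_c$ remain, and so $\theta_{u,\lambda}\in W_u$.
Define
\[
 Y'_u[\lambda,m',\tau+\theta_{u,\lambda}]=Y_u[\lambda,m',\tau]
\]
for all $\lambda,m',\tau$.
Whenever $\ba$ extends $\lambda$ we have $\theta_{u,\lambda}(\ba)=\theta(\ba)$.
Hence, for all $u\le L$,
\[
 \In'_u(\ba,f)=\In_u(\ba,f-\theta(\ba)),\qquad
 \Out'_u(\ba,f)=\Out_u(\ba,f-\theta(\ba)).
\]
So the equations between the old layers still hold.
If $L\ge1$, we also get $\Out'_L=\In'_{L+1}$.
\end{proof}

The next lemma applies to all certificates, including those that do not arise from Lemma~\ref{lem:extend}.

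\begin{lemma}\label{lem:sound}
Let $Y_1,\dots,Y_L$ be a certificate for $s\ne0$, with $L\ge1$, in which every layer has weight less than $d$.
Then $Y_1\ne0$.
\end{lemma}
\begin{proof}
We have $\Out_L\ne0$ and $\Out_{u-1}=\In_u$ for $u\ge2$.
It is therefore enough to show that $\Out_u\ne0$ implies $\In_u\ne0$.

If $\Out_u\ne0$, then $O_mY_u[\lambda,m,\tau]\ne0$ for some $\lambda,m,\tau$.
Fix this $\lambda$.
The map $(m,\tau)\mapsto\tau+mZ^{J_u}$ is injective, so we may define
\[
 F(\tau+mZ^{J_u})=I_mY_u[\lambda,m,\tau]
\]
for all $m,\tau$, and $F=0$ elsewhere.
By \eqref{eq:sound}, $F\ne0$.
Its support has at most $|Y_u|<d$ elements.
Corollary~\ref{cor:push} now gives an extension $\ba$ of $\lambda$ and an $f$ with $\In_u(\ba,f)\ne0$.
\end{proof}

\subsection{A Code with Few Auxiliary Bits}\label{sec:base}

\begin{lemma}\label{lem:base}
There is a systematic coset code with $K^{24}$ message coordinates, at most $K^{23+o(1)}$ auxiliary coordinates, and distance at least $d$.
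It has an addressing scheme with fan-out at most $2$ on auxiliary coordinates and at most $2^r$ on message coordinates, for an integer $r$ with $\kappa\le r=O(\kappa^4)$.
\end{lemma}
\begin{proof}
Let $R=Gp^{\sigma-3}$.
A codeword consists of:
\begin{enumerate}
\item the message $x$;
\item $R$ replicas of the labels of all inner nodes in the tree of $x$;
\item for each $g\in[G]$, a \emph{register} holding any certificate of length $48g$ for $\rho(x)$, with its first layer written out $2^{g-1}$ times.
\end{enumerate}
These words form a linear space.
Take $x=\e_j$ and $i=j$ in Claim~\ref{claim:walk}, and apply Lemma~\ref{lem:extend} repeatedly, starting from the empty certificate.
This gives certificates for $\rho(\e_j)$ of all the lengths required.
By linearity, every message has an encoding.

The tree has at most $2K^{22}$ inner nodes.
Since $G$, $T$ and $p^\sigma$ are all $K^{o(1)}$, the number of auxiliary coordinates is at most
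\[
 2RK^{23}+G(T+d)\cdot4p^\sigma K^{22}=K^{23+o(1)} .
\]

\emph{Distance.}
Suppose that a codeword with $x\ne0$ has weight less than $d$.
Then the list of labels of the children of any node has weight less than $d$.
By Corollary~\ref{cor:hash}, the parent of a node with a nonzero label also has a nonzero label.
Thus $\rho(x)\ne0$.
By Lemma~\ref{lem:sound}, the first layer in register $G$ is nonzero.
It is written $2^{G-1}=d$ times, a contradiction.

\emph{Addressing.}
The output of $A_{ij}$ has message $x_i\e_j$.
Each output replica of the inner labels is $x_i$ times a fixed vector of weight at most $23p^{23}$, and we write it by copying $x_i$.

To write register $g$ of the output, start from register $g-1$ of the input, or from the empty certificate if $g=1$.
Apply Lemma~\ref{lem:extend} along the $48$ steps of Claim~\ref{claim:walk}.
If $g\ge2$, each stored copy of the first layer, suitably permuted, supplies two copies in the output.
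When the input is an encoding of $x$, the result is a certificate of length $48g$ for $\rho(x_i\e_j)$.

A new layer contains $p^{\sigma-3}$ copies of its witness, so each witness is needed $R$ times in all.
We take each of these copies from a different replica of the inner labels.
Thus inner labels have fan-out at most $1$, and register bits have fan-out at most $2$.
A message bit has fan-out at most
\[
 1+R\big(23p^{23}+2+24p^{22}\big)\le Rp^{24}.
\]
We take $r=\lceil\log(Rp^{24})\rceil=O(\sigma\log p)=O(\kappa^4)$.

The copying pattern depends only on $i$ and $j$, so it defines a copy map on all words.
For the last condition of Definition~\ref{def:scheme}, give the inner labels level $1$ and register $g$ level $g+1$.
\end{proof}

\subsection{Reducing the Fan-Out}\label{sec:ladder}

To store a bit \emph{as $w$ shares} means to store any $w$ bits whose sum is that bit.
A sum of $w$ inputs can be written into such a bit by copying alone.

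\begin{lemma}\label{lem:ladder}
Let $C$ be a systematic coset code with $k$ message coordinates and $\epsilon k$ auxiliary coordinates.
Suppose it has an addressing scheme with fan-out at most $2$ on auxiliary coordinates and at most $2^r$ on message coordinates, where $r\ge1$ is an integer.
Put $\gamma=2^{2r+2}$.
Then there is a systematic coset code $C'$ with $k'=\gamma^{2r}k$ message coordinates and at most $(2^{-r}+2\gamma^r\epsilon)k'$ auxiliary coordinates.
Its distance is at least that of $C$, and it has an addressing scheme with fan-out at most $3$.
\end{lemma}
\begin{proof}
Let $\F$ be the field with $\gamma^r$ elements.
For each $s\in[r]$, choose a family $\cU_s$ of $2^s$ additive subgroups of $\F^2$, each of size $\gamma^s$.
There are fewer than $2^{r+1}\le|\F|$ subgroups in all, so we can place each in its own line through the origin.
Any two of them then meet only in $0$.
Put
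\[
 w_0=1,\qquad w_s=w_{s-1}+\gamma^s-1,
\]
so that $w_s\le2\gamma^s$.

A codeword of $C'$ is built from arbitrary codewords $c^\alpha\in C$, one for each $\alpha\in\F^2$.
It consists of:
\begin{enumerate}
\item the message bits $c^\alpha_l$, at the message coordinates $(\alpha,l)\in\F^2\times[k]$;
\item for each $s\in[r]$, each $l\in[k]$ and each coset $V$ of a subgroup in $\cU_s$, the parity $\pi(V,l)=\sum_{\alpha\in V}c^\alpha_l$, stored as $w_{s-1}$ shares;
\item every auxiliary bit of every $c^\alpha$, stored as $w_r$ shares.
\end{enumerate}
The second part has
\[
 k'\sum_{s=1}^r\frac{2^sw_{s-1}}{\gamma^s}\le\frac{2^{r+2}k'}{\gamma}=2^{-r}k'
\]
coordinates, and the third has at most $2\gamma^r\epsilon k'$.
A nonzero bit has a nonzero share, so the weight of the codeword is at least that of each $c^\alpha$.
This gives the distance.

\emph{Readings.}
The \emph{reading of rung $0$} of $(\alpha,l)$ is the set $\{(\alpha,l)\}$.
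For each $U\in\cU_s$, there is a \emph{reading of rung $s$} of $(\alpha,l)$.
It consists of the shares of $\pi(\alpha+U,l)$ and the coordinates $(\alpha',l)$ with $\alpha'\in\alpha+U$, $\alpha'\ne\alpha$.
So $(\alpha,l)$ has $2^s$ readings of rung $s$.
Each has $w_s$ coordinates, and in a codeword their values sum to $c^\alpha_l$.
For fixed $\alpha$, the readings of all rungs and all $l$ are pairwise disjoint.

\emph{Addressing.}
The copy map with source $(\alpha,i)$ and target $(\beta,j)$ is as follows.
\begin{enumerate}
\item The message coordinate $(\beta,j)$ copies $(\alpha,i)$.
\item For $s\in[r]$ and $U\in\cU_s$, the $w_{s-1}$ shares of $\pi(\beta+U,j)$ copy a reading of rung $s-1$ of $(\alpha,i)$.
We use each such reading twice.
\item Let $\omega$ be an auxiliary coordinate of $C$.
If in $A_{ij}$ it copies an auxiliary coordinate $\omega'$, then the shares of $c^\beta_\omega$ copy those of $c^\alpha_{\omega'}$.
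If it copies a message coordinate $l$, then the shares of $c^\beta_\omega$ copy a reading of rung $r$ of $(\alpha,l)$.
There are $2^r$ such readings, so we use each at most once.
\end{enumerate}
All other outputs are $0$.

On a codeword, the output is a codeword built from $A_{ij}c^\alpha$ in position $\beta$ and from $0$ in all other positions.
The input $(\alpha,i)$ has fan-out $3$.
By disjointness of the readings, every other input has fan-out at most $2$.
Finally, give level $s$ to the parity shares belonging to $\cU_s$, and level $r+h$ to the shares of an auxiliary coordinate of $C$ of level $h$.
\end{proof}

\begin{corollary}\label{cor:block}
For all large $\kappa$ there is a systematic coset code with $d^{24+o(1)}$ message bits, rate $1-o(1)$, distance at least $d$, and an addressing scheme with fan-out at most $3$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:ladder} to the code of Lemma~\ref{lem:base}.
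We have $\epsilon\le K^{-1+o(1)}$, $r\to\infty$, and $\gamma^r=2^{O(\kappa^8)}=K^{o(1)}$.
\end{proof}

\subsection{From Coset Codes to Quantum Codes}\label{sec:quantum}

We now combine a code with its transpose, in the spirit of the product codes of \cite{BC,TZ}.
As with fold-transversal gates \cite{BB}, the phase gate comes from a symmetric bilinear form.
The levels in Definition~\ref{def:scheme} allow the same form to work in both the $X$ and the $Z$ basis.

\begin{lemma}\label{lem:quantum}
Let $C$ be a systematic coset code of length $n$, with $k$ message bits, distance at least $d$, and an addressing scheme with fan-out at most $3$.
Then there is a CSS code of length $n^2$ and distance at least $d$, with logical qubits indexed by $[k]^2$, such that:
\begin{enumerate}
\item The $\CNOT$ gate from any logical qubit of one block to any logical qubit of a second block takes at most $3$ layers of $\CNOT$ gates.
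\item The phase gate $\gS$ and the Hadamard gate $\gH$ on logical qubit $(1,1)$ have Clifford gadgets of constant depth.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{An invariant chain.}
Let $h\ge1$ be at least the largest level, and trace an output backwards through a product of $h$ of the maps $A_{ij}$.
Unless the output is identically zero, the level drops at each stage until it reaches $0$, and then it stays there.
So the product depends only on the message coordinates of its input.
It therefore kills $C_0$.
It also maps $\F_2^n$ into $C$, because every word has the same message coordinates as some codeword.

Write $\cA^sV$ for the span of the images of a space $V$ under all products of $s$ maps $A_{ij}$.
Since $A_{ij}C_0\subseteq C_0$, we obtain a chain
\[
 0=\cA^hC_0\subseteq\dots\subseteq\cA C_0\subseteq C_0\subset C=C+\cA^h\F_2^n\subseteq\dots\subseteq C+\cA\F_2^n\subseteq\F_2^n .
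\]
Every $A_{ij}$ preserves this chain.
It acts as zero on each successive quotient other than $C/C_0=\F_2^k$, on which it acts as $\e_j\e_i^{\top}$.

\emph{The code.}
Let $\cB$ be the algebra of $n\times n$ binary matrices that preserve the chain.
For $M\in\cB$, let $\overline M$ be the $k\times k$ matrix induced on $C/C_0$.
Let $\cD\subseteq\cB$ be the two-sided ideal of matrices that act as zero on all the other quotients.
It contains every $A_{ij}$.
Let $\cB_0$ and $\cD_0$ be the kernels of $M\mapsto\overline M$ on $\cB$ and $\cD$.

In a basis adapted to the chain, $\cB$ consists of all block upper triangular matrices.
The space $\cB_0$ is obtained by setting the diagonal block of $C/C_0$ to zero, and $\cD$ by setting all other diagonal blocks to zero.
The entrywise inner product of $M$ and $D^\top$ is $\tr(MD)$, and the trace does not depend on the basis.
It follows that
\begin{equation}\label{eq:dual}
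 \cB^\perp=\cD_0^\top,\qquad \cB_0^\perp=\cD^\top,\qquad
 \tr(MD)=\tr(\overline M\,\overline D)\quad(M\in\cB,\ D\in\cD).
\end{equation}

Take the CSS code of $\cB_0\subset\cB$, with one qubit for each matrix entry.
For a $k\times k$ matrix $B$, the logical basis state with label $B$ is the uniform superposition of all $M\in\cB$ with $\overline M=B$.
If $M\in\cB\setminus\cB_0$, then $Mc\in C\setminus C_0$ for some $c\in C$, so $M$ has at least $d$ nonzero rows.
By \eqref{eq:dual}, the elements of $\cB_0^\perp\setminus\cB^\perp$ are transposes of such matrices.
Hence the distance is at least $d$.

\emph{The $\CNOT$ gates.}
The linear map $M\mapsto A_{ij}MA_{j'i'}$ preserves $\cB$ and induces $B\mapsto B_{ii'}\,\e_j\e_{j'}^\top$.
Its matrix is $A_{ij}\otimes A_{j'i'}^\top$, which has row and column weights at most $3$.
So
\[
 |M,M'\rangle\mapsto|M,\;M'+A_{ij}MA_{j'i'}\rangle
\]
is a $\CNOT$ circuit of depth at most $3$.
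It performs the $\CNOT$ gate from logical qubit $(i,i')$ of the first block to logical qubit $(j,j')$ of the second.

\emph{The phase gate.}
Let $A=A_{11}$, and consider the symmetric bilinear form $\psi(M,M')=\tr(AMAM')$.
Let $(\psi_{\xi\eta})$ be its Gram matrix, indexed by the qubits.
If $M$ has one nonzero entry, then $AMA$ has at most three.
So the Gram matrix has row weights at most $3$.

Apply $\gS$ to each qubit $\xi$ with $\psi_{\xi\xi}=1$, and $\mathsf{CZ}$ to each pair $\xi<\eta$ with $\psi_{\xi\eta}=1$.
This circuit has constant depth.
It multiplies $|M\rangle$ by $\mathrm i^{\varphi(M)}$, where
\[
 \varphi(M)=\sum_\xi\psi_{\xi\xi}M_\xi+2\sum_{\xi<\eta}\psi_{\xi\eta}M_\xi M_\eta\pmod4
\]
and bits are read as the integers $0$ and $1$.
Expanding gives
\[
 \varphi(M+M')=\varphi(M)+\varphi(M')+2\psi(M,M')\pmod4 .
\]
For $M,M'\in\cB$ we have $AMA\in\cD$, so \eqref{eq:dual} gives $\psi(M,M')=\overline M_{11}\overline{M'}_{11}$.
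Therefore $M\mapsto\varphi(M)-\overline M_{11}$ is a group homomorphism $\cB\to\mathbb Z/4$, and so it is twice a binary linear form.
A layer of Pauli $Z$ gates cancels this form.
The resulting diagonal circuit $\Phi$ satisfies
\[
 \Phi|M\rangle=\mathrm i^{\overline M_{11}}|M\rangle\qquad(M\in\cB).
\]
It is a gadget for $\gS$ on logical qubit $(1,1)$.

\emph{The Hadamard gate.}
Consider the logical $X$-basis state with label $B$, and apply $\gH$ to every physical qubit.
The amplitude of $|D^\top\rangle$ becomes proportional to
\[
 \sum_{M\in\cB}(-1)^{\tr(\overline MB^\top)+\tr(MD)} .
\]
By \eqref{eq:dual}, this vanishes unless $D\in\cD$ and $\overline D=B^\top$.
Now apply $\Phi$ with the positions of the qubits transposed.
Since $\cD\subseteq\cB$, this multiplies the state by $\mathrm i^{B_{11}}$.
Undoing the Hadamard layer completes a gadget for $\gH\gS\gH$ on logical qubit $(1,1)$.
Finally, $\gS(\gH\gS\gH)\gS$ equals $\gH$ up to a global phase.
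\end{proof}

\subsection{Proof of Lemma~\ref{lem:isolate}}\label{sec:isolate}

\begin{proof}
For $Q\in\F_p[t,X_0,\dots,X_{\nu-1}]$ and $g\in\cP_N$, write $Q[g]=Q(t,g,g',\dots,g^{(\nu-1)})$, using formal derivatives.
If $Q$ has total degree less than $2^\kappa(\nu+1)$, then $Q[g]\in\cP_\Delta$.

The polynomials $Q$ with all individual degrees less than $2^\kappa$ form a space of dimension $2^{\kappa(\nu+1)}=2^{2\kappa}d>\Delta|S|$.
So some nonzero $Q$ in this space satisfies $Q[g]=0$ for all $g\in S$.
Among all nonzero polynomials with this vanishing property, choose $Q$ of least total degree.
That degree is less than $2^\kappa(\nu+1)<p$.

Since $S$ is nonempty, $Q$ involves some variable $X_h$.
Take the largest such $h$.
The derivative $Q_h=\partial Q/\partial X_h$ is nonzero and has smaller degree, so $Q_h[f]\ne0$ for some $f\in S$.
Let $a\in\F_p$ be any point at which $Q_h[f]$ does not vanish.
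This excludes at most $\Delta$ points.

Suppose that $g\in S$ is different from $f$ and congruent to it modulo $E_a$.
Then $\delta=g-f$ vanishes at $a$ to some order $\mu$ with $h<\nu\le\mu<p$.
For $s\le h$, the derivative $\delta^{(s)}$ vanishes at $a$ to order exactly $\mu-s$.
Expand
\[
 0=Q[g]-Q[f]=Q_h[f]\,\delta^{(h)}+\sum_{s<h}\frac{\partial Q}{\partial X_s}[f]\,\delta^{(s)}+\sum_{s,s'\le h}R_{s,s'}\,\delta^{(s)}\delta^{(s')},
\]
with $R_{s,s'}\in\F_p[t]$.
The first term on the right vanishes at $a$ to order exactly $\mu-h\ge1$.
All other terms vanish to order at least $\mu-h+1$.
This is a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:classical} and~\ref{thm:quantum}}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
The code of Corollary~\ref{cor:block} encodes $k_\kappa$ bits, where $\log k_\kappa=(24+o(1))\kappa^9$.
Given $k$, take the largest $\kappa$ with $k_\kappa\le k/\log k$.
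Since $\log k_{\kappa+1}/\log k_\kappa\to1$, we have $k_\kappa=k^{1-o(1)}$ and $d=k^{1/24-o(1)}$.
Take the direct sum of $\lceil k/k_\kappa\rceil\ge2$ blocks of this code.
It encodes at least $k$ bits, has length $(1+o(1))k$, and has distance at least $d$.

For bit $i$ of one block and bit $j$ of another, the map $(v,v')\mapsto(v,v'+A_{ij}v)$ is a $\CNOT$ gadget of depth at most $3$.
If $i$ and $j$ lie in the same block, choose an encoded bit $l$ in another block and apply
\[
 \CNOT_{i,l},\quad\CNOT_{l,j},\quad\CNOT_{i,l},\quad\CNOT_{l,j}
\]
in this order.
This restores $x_l$ and adds $(x_l+x_i)+x_l=x_i$ to $x_j$.
The depth is at most $12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Lemma~\ref{lem:quantum} turns the code of Corollary~\ref{cor:block} into a CSS code with $k_\kappa^2=d^{48+o(1)}$ logical qubits, rate $1-o(1)$ and distance at least $d$.
Take the largest $\kappa$ with $k_\kappa^2\le k/\log k$, and use $\lceil k/k_\kappa^2\rceil$ blocks.
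The parameters and the $\CNOT$ gadgets follow as in the previous proof.

To apply $\gS$ or $\gH$ to a logical qubit, swap it with qubit $(1,1)$ of another block using three logical $\CNOT$ gates.
Apply the gadget of Lemma~\ref{lem:quantum} there, and swap back.
Every one- or two-qubit Clifford gate is, up to phase, a product of boundedly many gates $\gS$, $\gH$ and $\CNOT$.
This proves the theorem.
\end{proof}

\end{document}
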